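# Counting the Unknowns behind Bounds on the Effect of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unobserved confounding, the effect of each candidate policy is typically reported as an interval. These intervals all come from one unknown model, so the effects cannot vary independently. We ask how many independent unknowns there are: what is the dimension of the jointly identified set of the effects of all stochastic and conditional policies? Our contributions are two-fold. (1) For every causal diagram over finite domains and almost every data distribution, we show that the dimension is given by a minimum vertex cut, up to a factor that depends only on the diagram. If the variables have $d$ levels, it equals $(J+o(1))d^{\kappa}$ for integers $J,\kappa$ computable in polynomial time. This is also, to within one, the number of experimental mean outcomes needed to identify all policies. (2) We show that the unknowns can sometimes be cancelled without any experiment. Under a graphical condition, a policy designed from the data improves on a baseline by a point-identified amount. For an open set of data distributions, some policy even has a point-identified effect, although the diagram may identify no fixed policy.

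## 1 Introduction

A health authority that drafts a treatment guideline rarely has only one candidate in mind. It may vary who is eligible, how often treatment is offered, and which patient characteristics are consulted. If the records are confounded, each variant comes with its own range of plausible effects. The authority might then ask: "are we missing thousands of facts, or the same few facts thousands of times?" The answer determines how much a trial of one guideline can teach about the others.

Two literatures bear on this question. The first decides whether the effect of a policy is identifiable from a causal diagram, and has complete algorithms for doing so [8, 9, 10]. The second bounds effects that are not identifiable, starting from the natural bounds [2, 3] and continuing with linear and polynomial programs [4, 5, 6, 7]. Bellot and Chiappa [1] derived analytical bounds for arbitrary stochastic and conditional policies and studied their estimation with high-dimensional covariates. Their results attach an interval to every member of a very large class of policies. To our knowledge, the number of degrees of freedom that these intervals share has not been studied.

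This paper determines that number. Identification theory says when it is zero. We show that otherwise it is governed by the narrowest bottleneck between the policy and the non-identified parts of the model. It can be far smaller than both the dimension of the policy class and the number of non-identified parameters. We then give two ways of closing the bounds: a nearly optimal set of experiments, and policies designed so that the unknowns cancel. Appendix A discusses related work and limitations, and Appendix B contains all proofs.

**Preliminaries.** A causal diagram $\mathcal G$ is an acyclic graph over observed variables $\mathbf V$, with directed and bidirected edges. A structural causal model (SCM) is *compatible* with $\mathcal G$ if three conditions hold:

- its exogenous variables are independent;
- the observed arguments of each mechanism $f_V$ are parents of $V$;
- two variables share an exogenous variable only if a bidirected edge joins them.

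Each $V$ has $d_V\ge2$ levels, finitely many, one of which is labelled $0$. The levels of the outcome $Y$ are numbers in $[0,1]$. The observational distribution $P$ is strictly positive and is generated by a compatible SCM.

For $\mathbf T\subseteq\mathbf V$, let $pa(\mathbf T)$ be the set of all parents of members of $\mathbf T$, which may meet $\mathbf T$. Let $fa(\mathbf T)=\mathbf T\cup pa(\mathbf T)$. The *sinks* of $\mathbf T$ are the members of $\mathbf T\setminus pa(\mathbf T)$. A non-empty set is *connected* if the bidirected edges within it connect it. The *c-components* of $\mathbf T$ are its maximal connected subsets. The *c-factor* $Q[\mathbf T](\mathbf v)=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$ depends only on the values of $fa(\mathbf T)$.

## 2 Joint Partial Identification of the Effect of Policies

As in [1], a policy $\pi$ consists of a rule $\pi_X(x\mid\mathbf c_X)$ for each treatment $X\in\mathbf X\subseteq \mathbf V\setminus\{Y\}$, and $\bar\pi=\prod_X\pi_X$. We fix the conditioning sets $\mathbf C_X$ and let the rules vary freely. The diagram $\mathcal G_\pi$, in which the edges into each $X$ are replaced by $\mathbf C_X\to X$, is acyclic. Sequential policies are allowed. We drop treatments that are not ancestors of $Y$ in $\mathcal G_\pi$. The *policy variables* are $\mathbf L=\mathbf X\cup\bigcup_X\mathbf C_X$.

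**Definition 1** (Jointly identified set). *Each SCM defines a function $\theta:\pi\mapsto\mathbb E_{P_\pi}[Y]$. The set $\Theta(P)$ collects these functions over all compatible SCMs that generate $P$. A quantity is point identified at $P$ if it takes a single value over these SCMs.*

The sharp bounds for one policy are the end-points of a one-dimensional projection of $\Theta(P)$. Such projections can hide a simple structure.

**Example 1** (Many intervals, two unknowns). Let $\mathcal G$ have the edges $X\to M\to Y$, $X\to Y$, $C\to Y$ and $X\leftrightarrow M$, with $X$ and $M$ binary. Write $\mu(x,m,c)=\mathbb E_P[Y\mid x,m,c]$. Then

$$\theta(\pi)=\sum_{x,m,c}P(c)\,\pi(x\mid c)\,P_x(m)\,\mu(x,m,c).\tag{1}$$

There are $2^{d_C}$ deterministic policies, but the only unknowns are $P_{X=0}(M=1)$ and $P_{X=1}(M=1)$.

In general, let $\mathbf A$ be the set of ancestors of $Y$ in $\mathcal G_\pi$, including $Y$. Let $\mathbf D_1,\dots,\mathbf D_m$ be the c-components of $\mathbf A\setminus\mathbf X$, and put $\mathbf F_j=fa(\mathbf D_j)\setminus\{Y\}$. By [8],

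$$\theta(\pi)=\sum_{\mathbf a}y\,\bar\pi\prod_{j}Q[\mathbf D_j]=\sum_{\mathbf a\setminus y}\bar\pi\prod_j g_j(\mathbf f_j),\tag{2}$$

where $g_j=\sum_y y\,Q[\mathbf D_j]$ if $Y\in\mathbf D_j$, and $g_j=Q[\mathbf D_j]$ otherwise.

**Definition 2** (Identified components). *A connected set is identified if it can be reached from a c-component of $\mathbf V$ by repeatedly deleting a sink and passing to a c-component of what remains. We write $\mathcal N=\{j:\mathbf D_j\text{ is not identified}\}$ and $\mathbf F=\bigcup_{j\in\mathcal N}\mathbf F_j$.*

This is the usual identification criterion for c-factors, and it can be checked in polynomial time [8, 11].

For every connected set $\mathbf S$, let $q_{\mathbf S}$ list the values of $Q[\mathbf S]$ at those assignments of $fa(\mathbf S)$ in which all sinks of $\mathbf S$ are non-zero. Write $q=(q^{\rm id},q^{\rm free})$, according to whether $\mathbf S$ is identified. The block $q^{\rm id}$ is the nested Markov parameterization of $P$ [13]. "Almost every $P$" and "open set of $P$" refer to these coordinates.

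**Proposition 1** (Free coordinates).

*(a) Every c-factor is a polynomial in $q$. The distribution $P$ and the c-factors of identified sets are polynomials in $q^{\rm id}$ alone, and $P$ determines $q^{\rm id}$.*

*(b) The attainable values of $q^{\rm id}$ contain an open set $O$ and lie in its closure. For almost every $P$, the attainable values of $q^{\rm free}$ contain an open set.*

*(c) There are integers $\delta\le\rho$, independent of $P$, such that $\Theta(P)$ has dimension at most $\delta$ and its affine hull has dimension at most $\rho$. Both are equalities for almost every $P$.*

Thus $\delta$ counts the independent unknowns. The number $\rho$ counts how many unknowns are needed if all effects must be affine functions of them.

## 3 Graphical Criteria for the Number of Unknowns

This section reads $\delta$ and $\rho$ from the diagram. Let $\mathcal H$ be the undirected graph on $\mathbf A\setminus\{Y\}$ in which two variables are adjacent if they lie in a common $\mathbf F_j$. Let $n$ be its number of vertices.

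**Definition 3** (Bottleneck). *A set $\mathbf K$ is a bottleneck for $\mathbf B$ if it meets every path in $\mathcal H$ from $\mathbf L$ to $\mathbf B$, including paths with a single vertex. With minima taken over the bottlenecks for $\mathbf B$, define*

$$\operatorname{cap}(\mathbf B)=\min_{\mathbf K}\prod_{V\in\mathbf K}d_V,\qquad r(\mathbf B)=\min_{\mathbf K}|\mathbf K|.$$

**Proposition 2** (Factorization). *If $\mathbf K$ is a bottleneck for $\mathbf F$, then*

$$\theta(\pi)=\sum_{\mathbf k}e_\pi(\mathbf k)\,\beta(\mathbf k),\tag{3}$$

*where $e_\pi$ is computable from $P$ and $\pi$, and $\beta$ does not depend on $\pi$.*

A bottleneck therefore limits the number of unknowns. Our first main result is the converse. Neither the constraints that link c-factors to each other, nor those imposed by the data, produce a larger order of reduction.

**Proposition 3** (Bottlenecks determine the dimension). *If $\mathcal N=\varnothing$, then $\delta=\rho=0$. Otherwise $\delta\ge1$, and for all domain sizes,*

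$$2^{-n}\max_{j\in\mathcal N}\operatorname{cap}(\mathbf F_j)\le\delta\le\sum_{j\in\mathcal N}\operatorname{cap}(\mathbf F_j),\qquad 2^{-n}\operatorname{cap}(\mathbf F)\le\rho\le\operatorname{cap}(\mathbf F).$$

Suppose, for instance, that some variables are given more and more levels while the rest keep their domains. The number of unknowns stays bounded if and only if the rest contain a bottleneck for $\mathbf F$.

With equal domain sizes we can also find the leading constant.

**Definition 4** (Exponent and multiplicity). *Let $\kappa=\max_{j\in\mathcal N}r(\mathbf F_j)$. Call two indices $j,j'$ attaining this maximum equivalent if $r(\mathbf F_j\cup\mathbf F_{j'})=\kappa$. Let $J$ be the number of equivalence classes.*

Appendix A.1 explains why this is an equivalence relation.

**Proposition 4** (Exact asymptotics). *Suppose that $\mathcal N\neq\varnothing$ and that every vertex of $\mathcal H$ has $d$ levels. Then*

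$$\delta=(J+o(1))\,d^{\kappa}\quad\text{as }d\to\infty,\qquad (d-1)^{r(\mathbf F)}\le\rho\le d^{\,r(\mathbf F)}.$$

Alg. 1 computes these quantities with $O(m^2)$ maximum-flow computations.

> **Algorithm 1** Counting the unknowns
>
> **Input:** Diagram $\mathcal G$, conditioning sets $\{\mathbf C_X\}$, outcome $Y$.
>
> 1. Find $\mathbf D_1,\dots,\mathbf D_m$ and $\mathcal N$. If $\mathcal N=\varnothing$, return "identified".
> 2. Build $\mathcal H$.
> 3. Compute $r(\mathbf F)$, $r(\mathbf F_j)$ and $r(\mathbf F_j\cup\mathbf F_{j'})$ for $j,j'\in\mathcal N$.
> 4. Return $\kappa$, $J$ and $r(\mathbf F)$.

**Example 2** (Fewer unknowns than parameters). In Example 1, give $M$ many levels and replace $M\to Y$ by $M\to S\to Y$, with $S$ binary. The factor $P_x(m)$ has $2(d_M-1)$ free parameters, and the policy class has dimension $d_C$. However, $\{X,S\}$ is a bottleneck, so $\delta\le\rho\le4$.

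**Example 3** (Several treatments). Take $X_i\to M_i\to Y$ and $X_i\leftrightarrow M_i$ for $i=1,\dots,k$, with $k\ge3$ and no covariates. The non-identified components are the sets $\{M_i\}$, with $\mathbf F_i=\{X_i,M_i\}$. The $M_i$ form a clique in $\mathcal H$. Hence $r(\mathbf F_i)=2$, $r(\mathbf F_i\cup\mathbf F_{i'})\ge3$ for $i\ne i'$, and $r(\mathbf F)=k$. So $\Theta(P)$ is a curved set of dimension about $kd^2$, whose affine hull has dimension about $d^k$.

**Remark** (Width and dimension). An instrument outside $\mathbf A$ can shorten intervals considerably [1, 4]. Variables outside $\mathbf A$ enter Props. 3 and 4 only through $\mathcal N$. Unless they make a component identified, they leave the order of the number of unknowns unchanged.

## 4 Closing the Bounds on the Effect of Policies

This section uses the structure of $\Theta(P)$ to obtain point identification. We first consider experiments, each of which reveals the mean outcome $\theta(\pi)$ of one policy.

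**Proposition 5** (Number of experiments).

*(a) Fix any compatible SCM. Draw $\delta+1$ policies independently from a distribution with a density on the policy class. Almost surely, their effects and $P$ determine the effects of all policies.*

*(b) For almost every $P$, and any choice of fewer than $\delta$ policies based on $P$, the following holds at almost every attainable $q^{\rm free}$: their effects and $P$ leave the effect of some policy undetermined.*

We next ask what is possible with no experiment. By Prop. 1, the effect of a *fixed* policy is point identified either for all $P$ or for almost none, according to whether its polynomial involves $q^{\rm free}$. There are finitely many deterministic policies, so choosing among them after seeing $P$ does not help. Stochastic policies form a continuum, and for them it does help.

**Definition 5** (Lever). *A variable $Z\in\{X\}\cup(\mathbf C_X\setminus\mathbf X)$ is a lever for the treatment $X$ if $X$ and $Z$ are parents of $Y$ and $Z\notin\mathbf F$.*

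**Proposition 6** (Cancelling the unknowns). *Let $Z$ be a lever for $X$. Fix all domains except that of $Z$, and fix rules for the other treatments that ignore $Z$. For all sufficiently large $d_Z$:*

*(a) For almost every $P$ and every strictly positive rule $\pi_X$, there is a rule $\pi'_X$ such that $\theta(\pi')-\theta(\pi)$ is point identified and strictly positive.*

*(b) For every $P$ in a non-empty open set, some strictly positive rule $\pi_X$ has a point-identified effect.*

This is consistent with the completeness theorems [9, 10], because the policies in Prop. 6 depend on $P$. In Example 1, no fixed policy is identifiable from the diagram, yet $C$ is a lever.

The next result gives the opposite case.

**Proposition 7** (No cancellation). *Suppose that $\mathbf L\subseteq\bigcup_{j\in\mathcal N}pa(\mathbf D_j)$, with $\mathcal N\ne\varnothing$. For almost every $P$, no effect $\theta(\pi)$ is point identified, and neither is any difference $\theta(\pi)-\theta(\pi')$ with $\bar\pi\ne\bar\pi'$.*

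Together they give a complete criterion when the policy variables may affect the outcome directly.

**Corollary 1.** *Suppose that $\mathbf L$ is a non-empty set of parents of $Y$ and contains no sink of a non-identified component. The following are equivalent.*

1. *$\mathbf L\not\subseteq\mathbf F$.*
2. *For some domain sizes, a policy with a point-identified effect exists on a set of $P$ of positive measure.*
3. *For some domain sizes, two policies with a point-identified non-zero difference exist for almost every $P$.*

## 5 Illustration

We evaluate Example 1 exactly. Under $P$, let $X$ and $M$ be fair coins and let $C$ be uniform on $\{\frac18,\frac38,\frac58,\frac78\}$, all independent. Let $Y$ be binary, with

$$\mu(x,m,c)=\tfrac12+\tfrac18(2x-1)(1-2c)+(m-\tfrac12)(c-c_x),\qquad c_1=\tfrac14,\quad c_0=\tfrac34 .$$

Put $\beta_x=P_x(M=1)-\frac12$. The data do not restrict the response of $M$ to $x$ among units with $X\ne x$. Hence $(\beta_0,\beta_1)$ ranges over $[-\frac14,\frac14]^2$, and Eq. (1) becomes

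$$\theta(\pi)=\tfrac12+\tfrac18\,\mathbb E\big[(2\pi(1\mid C)-1)(1-2C)\big]+\sum_x\beta_x\,\mathbb E\big[\pi(x\mid C)(C-c_x)\big].$$

| Policy | Natural policy bounds [1] | Sharp bounds |
|---|---|---|
| Treat everyone | $[1/4,\ 3/4]$ | $[7/16,\ 9/16]$ |
| Treat no one | $[1/4,\ 3/4]$ | $[7/16,\ 9/16]$ |
| Treat if $C<1/2$ | $[9/32,\ 25/32]$ | $\{9/16\}$ |

Under the last policy, the effect of the confounded mediator averages to zero among both the treated and the untreated. The numbers are chosen so that a deterministic rule achieves this. Prop. 6 shows that, with randomization and enough covariate levels, cancellation needs no such tuning.

## 6 Conclusions

The intervals attached to different policies are projections of one set. We showed that its dimension is determined by vertex cuts in a graph derived from the causal diagram, and that it counts the experimental means needed to evaluate all policies. We also showed that non-identifiability of every fixed policy does not prevent a well-designed policy from having a known effect, or a known advantage over a baseline.

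# Appendix

## A Preliminaries, Related Work, and Limitations

### A.1 Preliminaries

**C-factors** [11]. We have $Q[\mathbf V]=P$, $Q[\varnothing]=1$ and $Q[\mathbf T]\ge P$. Moreover:

- (T1) $Q[\mathbf T]$ is the product of the c-factors of the c-components of $\mathbf T$. If it is positive, it determines each of them.
- (T2) If $W$ is a sink of $\mathbf T$, then $\sum_wQ[\mathbf T]=Q[\mathbf T\setminus\{W\}]$.

**Semi-algebraic sets** [22]. Polynomial images of semi-algebraic sets are semi-algebraic. A semi-algebraic set has a Lebesgue-null boundary and is a finite union of connected semi-algebraic real-analytic manifolds. Its image under a polynomial map has dimension at most the maximal rank of the Jacobian. Equality holds if the set has an interior point.

**Paths and cuts.** Give each vertex an integer capacity $c_V\ge0$. By Menger's theorem there are $\min_{\mathbf K}\sum_{V\in\mathbf K}c_V$ paths from $\mathbf L$ to $\mathbf B$, with repetitions allowed, such that each $V$ lies on at most $c_V$ of them. The minimum is over bottlenecks for $\mathbf B$.

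In particular, $r(\mathbf B)$ is the largest number of vertex-disjoint paths from $\mathbf L$ to $\mathbf B$. This is the rank function of a matroid [23]. Two sets of rank $\kappa$ have a union of rank $\kappa$ exactly when they have the same closure. So Def. 4 defines an equivalence relation, and the union of the $\mathbf F_j$ over one class has rank $\kappa$.

### A.2 Related Work

**Partial identification.** The methods in [1, 4, 5, 6] bound one query at a time. Bellot [7] characterizes when sharp bounds reduce to a linear program, for diagrams with at most two hidden causes per component. Maringgele and Etesami [19] study the choice of experiments for partial identification. Kallus et al. [18] correct observational estimates with a trial by assuming a parametric form for the bias. Props. 2 and 3 say when a diagram implies a low-dimensional form. Choosing the intervention to suit what is identifiable also appears, for instruments, in [20].

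**Methods.** The closest structural result is Evans's theorem that the observational model is full-dimensional in the nested Markov model [12]. Prop. 1 extends this to the non-identified c-factors. Like [12], its proof perturbs the uniform distribution along bidirected edges. Cuts are known to govern ranks in Gaussian models [14] and to bound them in tensor networks [15]. The argument for Prop. 5(a) is the standard one for generic measurements [16, 17]. Prop. 6 is similar in spirit to disturbance decoupling in control theory [21].

### A.3 Limitations

Our results concern finite domains and population quantities. In particular, Prop. 5 counts exact means and says nothing about sample sizes. The factor $2^{-n}$ makes the lower bounds of Prop. 3 informative mainly for large domains. Prop. 6 does not quantify the gain. Outside the class in Cor. 1, Props. 6 and 7 leave open exactly which diagrams admit cancellation.

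## B Proofs

### B.1 Proofs of statements in Sec. 2

**Proof of Prop. 1.** Let $\mathcal Q$ be the set of values of $q$ over all compatible SCMs, positive or not.

*1. Polynomials.* Fix a connected set $\mathbf S$ and an assignment $\mathbf v$. Let $\mathbf Z$ be the set of sinks of $\mathbf S$ that equal $0$ in $\mathbf v$. For $W\in\mathbf Z$, (T2) expresses $Q[\mathbf S](\mathbf v)$ as $Q[\mathbf S\setminus\{W\}](\mathbf v)$ minus the values of $Q[\mathbf S]$ at the non-zero levels of $W$. Repeating this gives

$$Q[\mathbf S](\mathbf v)=(-1)^{|\mathbf Z|}\sum_{\mathbf v'}q_{\mathbf S}(\mathbf v')+R_{\mathbf S}(\mathbf v).\tag{4}$$

Here $\mathbf v'$ is non-zero on $\mathbf Z$ and agrees with $\mathbf v$ elsewhere. The remainder $R_{\mathbf S}$ is a signed sum of values of $Q[\mathbf S\setminus\{W\}]$ for sinks $W$.

By (T1) and induction, $R_{\mathbf S}$ is a polynomial in the coordinates of proper subsets of $\mathbf S$. If $\mathbf S$ is identified, only identified subsets occur. Applying (T1) to $\mathbf V$ shows that $P$ is a polynomial in $q^{\rm id}$. Conversely, (T1) and (T2) recover every identified c-factor from a positive $P$. This proves (a). We use these polynomials to define c-factors, and $\theta$ through Eq. (2), at every complex $q$.

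*2. $\mathcal Q$ has an interior point.* Index the coordinates of $q$ by $\alpha=(\mathbf S,\mathbf b)$, where $\mathbf b$ is an assignment of $fa(\mathbf S)$ with non-zero sinks. For $V\in\mathbf S$, let $b'_V=0$ if $V$ is a sink, and otherwise let $b'_V$ be any level other than $b_V$. Put

$$\varphi_{\alpha,V}(\mathbf v)=\mathbb 1\{\mathbf v_{pa(V)}=\mathbf b_{pa(V)}\}\,\big(\mathbb 1\{v=b_V\}-\mathbb 1\{v=b'_V\}\big).$$

Choose a bidirected spanning tree of $\mathbf S$. Place an independent uniform sign $\sigma_{\alpha,e}$ on each of its edges $e$. Given its parents and the signs, draw $V$ using private noise, with probabilities

$$\frac1{d_V}+\sum_{\alpha=(\mathbf S,\mathbf b):\,V\in\mathbf S}t_{\alpha,V}\,\varphi_{\alpha,V}(\mathbf v)\prod_{e\ni V}\sigma_{\alpha,e}.$$

Take $t_{\alpha,V}=\varepsilon$, except at one vertex of $\mathbf S$, where $t_{\alpha,V}=w_\alpha/\varepsilon^{|\mathbf S|-1}$. For a small fixed $\varepsilon$ and all $w$ near zero, this defines a compatible SCM.

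The c-factor $Q[\mathbf S]$ is the expected product of these probabilities over $V\in\mathbf S$. Expand the product, so that each vertex selects either $1/d_V$ or one index $\alpha$. The expectation of a term vanishes if exactly one end of an edge in the tree of $\alpha$ selects $\alpha$. In a surviving term, each $\alpha$ is therefore selected by all of its set or by none of it.

Let $\alpha=(\mathbf S,\mathbf b)$, and suppose that the sinks of $\mathbf S$ are non-zero in $\mathbf v$. The parent indicators fix every non-sink, so $\prod_{V\in\mathbf S}\varphi_{\alpha,V}(\mathbf v)=\mathbb 1\{\mathbf v_{fa(\mathbf S)}=\mathbf b\}$. Hence

$$q_\alpha=w_\alpha+(\text{a polynomial in the }w\text{'s of proper subsets of }\mathbf S).$$

The map $w\mapsto q$ has a unitriangular Jacobian, so its image contains an open set.

*3. Regularity.* Merge exogenous variables that have the same children. The vector $q$ is the expectation of a bounded function of the finitely many that remain. By Carathéodory's theorem, we may replace their laws one at a time by laws on at most $1+\dim q$ points, without changing $q$ [5, 24]. Allow each mechanism to be an arbitrary probability table. Then $\mathcal Q$ is the image of a product of simplices under a polynomial map, so it is semi-algebraic.

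By step 2, the Jacobian of this map is surjective somewhere. It is therefore surjective on a dense open set, where the map is open. So $\mathcal Q$ lies in the closure of its interior. Let $O$ be the projection of that interior onto $q^{\rm id}$. It is open and semi-algebraic, every attainable $q^{\rm id}$ lies in $\bar O$, and $\bar O\setminus O$ is null. Above each point of $O$, the fibre of $\mathcal Q$ has an interior point. This proves (b).

*4. Ranks.* By (a), $\Theta(P)$ is the image of the fibre above $q^{\rm id}(P)$. Define

$$\delta=\max_q\operatorname{rank}\frac{\partial\theta}{\partial q^{\rm free}},\qquad \rho=\max_{q^{\rm id}}\dim\operatorname{span}_{q^{\rm free}}\big\{\theta_{(q^{\rm id},q^{\rm free})}-\theta_{(q^{\rm id},0)}\big\}.\tag{5}$$

Each maximum is witnessed by a minor that is a non-zero polynomial. So it is the same over real and complex arguments, and it is attained above almost every $q^{\rm id}$. A polynomial that vanishes on an open set vanishes identically. Thus, above almost every $q^{\rm id}$, the ranks in (5) are attained within the fibre. This proves (c). ∎

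### B.2 Proofs of statements in Sec. 3

**Proof of Prop. 2 and of the upper bounds in Props. 3 and 4.** Let $\mathbf K$ be a bottleneck for a set $\mathbf B$. Let $\Omega$ be the set of vertices reachable from $\mathbf L\setminus\mathbf K$ in $\mathcal H-\mathbf K$. Then $\Omega\cap\mathbf B=\varnothing$.

Call $j$ *near* if $\mathbf F_j$ meets $\Omega$, and *far* otherwise. Each $\mathbf F_j$ is a clique, so a near $\mathbf F_j$ lies in $\Omega\cup\mathbf K$. The set $\mathbf L$ also lies there. Hence Eq. (2) takes the form (3), with

$$e_\pi(\mathbf k)=\sum_{\mathbf v_\Omega}\bar\pi\prod_{j\text{ near}}g_j,\qquad \beta(\mathbf k)=\sum_{\text{remaining variables}}\ \prod_{j\text{ far}}g_j .$$

If $\mathbf B=\mathbf F$, every near component is identified. This proves Prop. 2 and $\rho\le\operatorname{cap}(\mathbf F)$.

A derivative of (2) along $q^{\rm free}$ is a sum over $j\in\mathcal N$ of terms in which only $g_j$ is differentiated. If $\mathbf F_j\subseteq\mathbf B$, then $j$ is far, so its term lies in the span of the functions $\pi\mapsto e_\pi(\mathbf k)$. Thus, for every partition of $\mathcal N$ into groups,

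$$\delta\le\sum_{\text{groups}}\operatorname{cap}\Big(\bigcup_{j\in\text{group}}\mathbf F_j\Big).$$

Singleton groups give the bound in Prop. 3. For Prop. 4, use the $J$ classes as groups and leave the other indices as singletons. This gives $\delta\le Jd^\kappa+md^{\kappa-1}$. ∎

For the lower bounds, Eq. (5) lets us evaluate ranks at points that correspond to no SCM. The next lemma uses this freedom to remove all probabilistic constraints from the factors.

Call an assignment *active* if none of its entries is $0$. For an active assignment $\boldsymbol\ell$ of $\mathbf L$, define a deterministic policy $\pi^{\boldsymbol\ell}$. It sets each $X$ to $\ell_X$ if $\mathbf C_X$ agrees with $\boldsymbol\ell$, and to $0$ otherwise. Fix a non-zero level $y_1$ of $Y$.

**Lemma 1** (Arbitrary factors). *Let $G_j$ be any complex function of the active assignments of $\mathbf F_j$. Set $q_{\mathbf D_j}=G_j$ on active assignments, multiplied by $\mathbb 1\{y=y_1\}/y_1$ if $Y\in\mathbf D_j$. Set every other coordinate of $q$ to zero. Then*

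$$\theta(\pi^{\boldsymbol\ell})=\sum_{\mathbf v\text{ active},\ \mathbf v_{\mathbf L}=\boldsymbol\ell}\ \prod_jG_j(\mathbf v_{\mathbf F_j}),\tag{6}$$

*where $\mathbf v$ ranges over assignments of $\mathbf A\setminus\{Y\}$.*

*Proof.* The SCM in which every variable is constantly $0$ has $q=0$. All coordinates of proper subsets of $\mathbf D_j$ also vanish at our point. So the remainder in Eq. (4) is the same as in that SCM, namely $R_{\mathbf D_j}=\mathbb 1\{\mathbf v_{\mathbf D_j}=0\}$. In Eq. (4), $\mathbf v'$ agrees with $\mathbf v$ on $pa(\mathbf D_j)$. It follows that $Q[\mathbf D_j](\mathbf v)=0$ whenever some member of $\mathbf D_j$ is non-zero and some member of $pa(\mathbf D_j)$ is zero.

Consider a non-zero term of the first sum in Eq. (2). It has $y\ne0$. If a variable outside $\mathbf X$ is non-zero, then so are its parents, by the previous paragraph. If a treatment $X$ is non-zero, then $X$ and $\mathbf C_X$ agree with $\boldsymbol\ell$. Every member of $\mathbf A$ is an ancestor of $Y$ in $\mathcal G_\pi$, so the assignment is active and extends $\boldsymbol\ell$. On such assignments, $\bar\pi=1$ and $Q[\mathbf D_j]=q_{\mathbf D_j}$. Summing over $y$ gives (6). ∎

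For $j\in\mathcal N$, the function $G_j$ occupies coordinates of $q^{\rm free}$. For other $j$, it occupies coordinates of $q^{\rm id}$.

**Proof of the lower bounds in Prop. 3.** Fix a non-empty $\mathcal N'\subseteq\mathcal N$ and let $\mathbf B=\bigcup_{j\in\mathcal N'}\mathbf F_j$. Give $V$ the capacity $c_V=\lfloor\log_2(d_V-1)\rfloor$, so that $d_V/2\le2^{c_V}\le d_V-1$. Menger's theorem gives $s$ paths from $\mathbf L$ to $\mathbf B$ that respect these capacities, with $2^s\ge2^{-n}\operatorname{cap}(\mathbf B)$.

At each vertex, use distinct non-zero levels to encode one bit for each path through it. A vertex on no path gets a single coding level. Let $G_j$ be the indicator that all variables in $\mathbf F_j$ take coding levels and agree on the bit of every path they share.

Consecutive vertices of a path lie in a common $\mathbf F_j$. So $\prod_jG_j$ forces each path to carry a constant bit. For $t\in\{0,1\}^s$, let $\mathbf v(t)$ be the assignment that carries the bits $t$, and let $\boldsymbol\ell(t)$ be its restriction to $\mathbf L$. Every path starts in $\mathbf L$, and every vertex outside $\mathbf L$ lies in some $\mathbf F_j$. Hence $\mathbf v(t)$ gives the only non-zero term of (6) at $\boldsymbol\ell(t)$.

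Now fix $t^*$. For each $j\in\mathcal N'$, multiply $G_j$ by the indicator that $\mathbf F_j$ agrees with $\mathbf v(t^*)$. Every path ends in $\mathbf B$, so

$$\theta(\pi^{\boldsymbol\ell(t)})=\mathbb 1\{t=t^*\}.$$

As $t^*$ varies, this gives $2^s$ linearly independent functions with the same $q^{\rm id}$. At $q^{\rm free}=0$, the expression (6) vanishes. Taking $\mathcal N'=\mathcal N$ therefore gives $\rho\ge2^s$.

If $\mathcal N'=\{j\}$, then (6) is linear in $G_j$. The same functions are then directional derivatives along $q^{\rm free}$ at one point, so $\delta\ge2^s\ge1$. ∎

**Proof of the lower bounds in Prop. 4.** For $\rho$, repeat the last proof with $r(\mathbf F)$ disjoint paths, each carrying one of $d-1$ symbols. For $\delta$, we must show that different classes contribute almost independent directions. We do this with a Gaussian model over a finite field.

*1. A linear map that detects the cuts.* Let $\mathbf R$ be the set of vertices of $\mathcal H$ outside $\mathbf L$. Consider symmetric matrices $W$ whose non-zero entries lie on edges of $\mathcal H$ or on the diagonal of $\mathbf R$. When $W_{\mathbf{RR}}$ is invertible, define

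$$\Lambda\eta=\eta_{\mathbf L}-W_{\mathbf{LR}}W_{\mathbf{RR}}^{-1}\eta_{\mathbf R}.$$

Given $\mathbf B$, choose $r(\mathbf B)$ disjoint paths from $\mathbf L$ to $\mathbf B$, each meeting $\mathbf L$ only at its start. Let $W$ equal $1$ on their edges, $3$ on the diagonal of $\mathbf R$, and $0$ elsewhere. The blocks of $W_{\mathbf{RR}}$ are diagonally dominant and tridiagonal. The entry of each inverse block that links its two ends is $\pm1$ divided by its determinant. So $\Lambda$ sends the unit vector at the end of each path to a non-zero multiple of the unit vector at its start.

Consequently, some minor of $\det(W_{\mathbf{RR}})\Lambda$ of order $r(\mathbf B)$, with columns in $\mathbf B$, is a non-zero integer polynomial in $W$. Fix an integer matrix $W$ at which $\det W_{\mathbf{RR}}$ and these minors, for all $\mathbf B$, are non-zero.

Let $p$ be the largest prime below $d$. For large $d$, the prime $p$ is odd and divides none of these integers. Over $\mathbb F_p$, let $U_j$ be the image under $\Lambda$ of the vectors supported on $\mathbf F_j$. Then

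$$\dim U_j\ge r(\mathbf F_j),\qquad\dim(U_j+U_{j'})\ge r(\mathbf F_j\cup\mathbf F_{j'}).\tag{7}$$

*2. Derivatives are characters.* Identify $p$ non-zero levels of each vertex with $\mathbb F_p$, and let every $G_j$ vanish on the other levels. Put $\omega=e^{2\pi i/p}$. The variables of each monomial of $\mathbf v^\top W\mathbf v$ lie in some $\mathbf F_j$. We can therefore choose the $G_j$ so that $\prod_jG_j=\omega^{\mathbf v^\top W\mathbf v/2}$, with exponents computed in $\mathbb F_p$.

For $j\in\mathcal N$ and $\eta$ supported on $\mathbf F_j$, differentiate (6) with respect to $G_j$ in the direction $G_j\,\omega^{\eta\cdot\mathbf v}$. Completing the square in $\mathbf v_{\mathbf R}$ gives

$$\sum_{\mathbf v:\ \mathbf v_{\mathbf L}=\boldsymbol\ell}\omega^{\mathbf v^\top W\mathbf v/2+\eta\cdot\mathbf v}=\gamma_\eta\,\chi(\boldsymbol\ell)\,\omega^{(\Lambda\eta)\cdot\boldsymbol\ell}.$$

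The function $\chi$ has modulus one and does not depend on $\eta$ or $j$. The constant $\gamma_\eta$ is a root of unity times the Gauss sum of a non-degenerate quadratic form, so it has modulus $p^{|\mathbf R|/2}$. Distinct characters are linearly independent. Therefore $\delta\ge|\bigcup_{j\in\mathcal N}U_j|$.

*3. Counting.* Take one index from each of the $J$ classes. By (7), their subspaces have dimension at least $\kappa$, and their pairwise sums have dimension at least $\kappa+1$. If one of them has dimension above $\kappa$, the union has at least $p^{\kappa+1}\ge Jp^\kappa$ elements for large $p$. Otherwise they are distinct subspaces of dimension $\kappa$, and any two share at most $p^{\kappa-1}$ elements. In both cases,

$$\delta\ge Jp^\kappa-\tbinom J2p^{\kappa-1}.$$

The prime number theorem gives $p/d\to1$, which completes the proof. ∎

### B.3 Proofs of statements in Sec. 4

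**Proof of Prop. 5.** (a) Let $\theta^*$ be the true function. Let $E$ be the set of members of $\Theta(P)\setminus\{\theta^*\}$ that agree with $\theta^*$ on the policies drawn so far. It is semi-algebraic, and initially it has dimension at most $\delta$.

Split $E$ into finitely many connected analytic manifolds, and pick a point $\theta'$ in each. Each $\theta'-\theta^*$ is a non-zero polynomial on the policy class, so almost surely it does not vanish at the next policy $\pi$. The analytic function $\theta\mapsto\theta(\pi)-\theta^*(\pi)$ is then not identically zero on any of the manifolds. Each draw therefore lowers the dimension of $E$, and empties $E$ if it is finite. After $\delta+1$ draws, $E$ is empty.

(b) Suppose that $s<\delta$ policies are chosen. For almost every $P$, almost every point of the fibre is an interior point near which two conditions hold: $\theta$ has rank $\delta$, and the vector of $s$ effects has constant rank. The level set of these effects through such a point is locally a manifold of codimension at most $s$. Its tangent space cannot lie in the kernel of the derivative of $\theta$, which has codimension $\delta$. So $\theta$ is not constant on the level set. ∎

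**Proof of Prop. 6.** The component of $Y$ is identified, since otherwise its parent $Z$ would lie in $\mathbf F$.

*1. A linear system.* Write $\ell=(x,\mathbf c_X)$. Define a vector $u_y(\ell)$, indexed by the assignments $\mathbf f$ of $\mathbf F$, by

$$u_y(\ell)(\mathbf f)=\sum\ \prod_{X'\ne X}\pi_{X'}\prod_{j\notin\mathcal N}Q[\mathbf D_j].$$

The sum is over the assignments of $\mathbf A$ that are consistent with $y$, $\ell$ and $\mathbf f$. These vectors are polynomials in $q^{\rm id}$. With $\beta=\prod_{j\in\mathcal N}Q[\mathbf D_j]$, we have

$$P_\pi(Y=y)=\sum_\ell\pi_X(\ell)\,\langle u_y(\ell),\beta\rangle.\tag{8}$$

Let $\bar y$ be the average of the levels of $Y$. Define the linear map

$$\Psi h=\sum_\ell h(\ell)\sum_y(y-\bar y)\,u_y(\ell),$$

so that $\theta(\pi)=\bar y+\langle\Psi\pi_X,\beta\rangle$. Call $h$ a *contrast* if $\sum_xh(x,\mathbf c_X)=0$ for every $\mathbf c_X$.

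Since $Z\notin\mathbf F$, the length of the vectors $u_y(\ell)$ does not depend on $d_Z$. So the dimension of their span has a maximum $t$ over all $d_Z$ and all compatible SCMs. Fix an SCM $\mathcal M$ that attains it.

*2. A model in which contrasts have rank $t$.* Let $\Sigma$ be the set of all maps from the levels of $Y$ to themselves. We enlarge the domain of $Z$ and change $\mathcal M$ into a model $\mathcal M_0$.

- If $Z=X$, an action becomes a pair $(x,s)$ with $s\in\Sigma$. Its natural value has $s$ drawn with private noise. The outcome becomes $s(Y)$.
- If $Z\ne X$, we append to $Z$ a tuple $(s_x)_x$ of independent uniform elements of $\Sigma$, drawn with private noise. The outcome becomes $s_X(Y)$.

All other mechanisms ignore the new coordinates. The model $\mathcal M_0$ is compatible with $\mathcal G$, because $X$ and $Z$ are parents of $Y$. In terms of the vectors of $\mathcal M$, the columns of $\Psi$ in $\mathcal M_0$ are a fixed positive multiple of

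$$b(\ell,s)=\sum_y(s(y)-\bar y)\,u_y(\ell),$$

where $s=s_x$ in the second case. The average of $b(\ell,s)$ over $s$ is zero. So the uniform rule $\pi_0$ satisfies $\Psi\pi_0=0$.

If $s$ and $\tilde s$ differ only at $y$, then $b(\ell,s)-b(\ell,\tilde s)$ is a non-zero multiple of $u_y(\ell)$. This difference is the image of a contrast:

- In the first case, move mass from $(x,\tilde s)$ to $(x,s)$.
- In the second case, take two covariate values that differ only in having $s_x=s$ and $s_x=\tilde s$. Move mass from another action $x'$ to $x$ at the first value, and from $x$ to $x'$ at the second. The columns for $x'$ cancel.

Thus $\Psi$ has rank $t$ on contrasts in $\mathcal M_0$. For any larger $d_Z$, add duplicate actions in the first case, sharing the mass of $\pi_0$ among the copies. In the second case, add covariate levels of probability zero. The rank is unchanged, and $\pi_0$ remains strictly positive with $\Psi\pi_0=0$.

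*3. Conclusion.* Fix a $t\times t$ minor of $\Psi$, restricted to contrasts, that is non-zero in $\mathcal M_0$. It is a polynomial in $q^{\rm id}$, so it is non-zero for almost every $P$. Whenever it is non-zero, the maximality of $t$ implies that $\Psi$ maps the contrasts onto the span of all the $u_y(\ell)$.

For (a), choose a contrast $h$ with $\Psi h=\sum_{\ell,y}\pi_X(\ell)u_y(\ell)$. This choice depends only on $P$ and $\pi$. By (8), $\langle\Psi h,\beta\rangle=1$ in every compatible SCM that generates $P$. For small $\varepsilon>0$, the function $\pi_X+\varepsilon h$ is a valid rule, and it raises the effect by exactly $\varepsilon$.

For (b), Prop. 1(b) shows that every neighbourhood of $q^{\rm id}(\mathcal M_0)$ meets $O$. Each $P(\mathbf v)$ is a non-zero polynomial, so $P$ is positive on a dense open subset of $O$. In a small enough neighbourhood, the chosen minor is bounded away from zero and $\Psi\pi_0$ is as small as we wish. By Cramer's rule, there is a contrast $h$ with $\Psi h=\Psi\pi_0$ that is small enough for $\pi_0-h$ to be strictly positive. This rule has effect $\bar y$, whatever the value of $\beta$. ∎

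**Proof of Prop. 7.** For a function $h$ of $\mathbf L$, let $\theta(h)$ be the sum (2) with $\bar\pi$ replaced by $h$. We show that, for almost every $P$, if $\theta(h)$ is point identified then $h=0$. The claims follow by taking $h=\bar\pi$ and $h=\bar\pi-\bar\pi'$.

Fix an assignment $\boldsymbol\ell$ of $\mathbf L$. Relabel the levels of the variables in $\mathbf L$ so that $\boldsymbol\ell$ is active. By Prop. 1(a), the old and new coordinates $q^{\rm id}$ are polynomials in each other, so null sets are preserved. Extend $\boldsymbol\ell$ to an active assignment $\mathbf a$ of $\mathbf A$ with $Y=y_1$.

Differentiate $\theta(h)$ once in $q_{\mathbf D_j}(\mathbf a)$ for each $j\in\mathcal N$. Among the factors of (2), this coordinate occurs only in $Q[\mathbf D_j]$. By Eq. (4), the derivative of that factor vanishes unless $pa(\mathbf D_j)$ agrees with $\mathbf a$. These parent sets cover $\mathbf L$. The mixed derivative is therefore $h(\boldsymbol\ell)\,c(q^{\rm id})$, for a polynomial $c$ that does not depend on $h$.

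Apply Lemma 1 to $\pi^{\boldsymbol\ell}$, with each $G_j$ a multiple of the point mass at $\mathbf a$. The expression (6) is the product of the multipliers, so $c$ is not the zero polynomial.

For almost every $P$, we thus have $c\ne0$ and a fibre with an interior point. If $\theta(h)$ is point identified at such a $P$, it is constant in $q^{\rm free}$. The mixed derivative then vanishes, which gives $h(\boldsymbol\ell)=0$. There are finitely many $\boldsymbol\ell$, so the result follows. ∎

**Proof of Cor. 1.** Suppose that $Z\in\mathbf L\setminus\mathbf F$. If $Z$ is a treatment, it is a lever for itself. Otherwise it is a lever for any treatment that conditions on it. Prop. 6, with uniform rules for the other treatments, gives statements 2 and 3.

Suppose instead that $\mathbf L\subseteq\mathbf F$. Each policy variable lies in $fa(\mathbf D_j)$ for some $j\in\mathcal N$ and is not a sink of $\mathbf D_j$. It therefore lies in $pa(\mathbf D_j)$. Prop. 7 then rules out statements 2 and 3 for all domain sizes. ∎
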